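# A Short Convergence Proof for a Modified PRP Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Guan and Wang for their modified Polak–Ribière–Polyak (PRP) projection method. The mapping is assumed to be continuous and monotone, with a zero in the closed convex constraint set. The proof rests on one observation: consecutive iterates approach each other, so the conjugate gradient term vanishes in the limit. It shows that the whole sequence converges to a solution for every relaxation factor in $(0,2)$. At the factor $2$, which Guan and Wang also allow, convergence can fail, but it holds for strictly monotone mappings.

## 1. Introduction

Monotone equations arise in many applications, including sparse signal recovery [2, 3]. We consider the problem

$$F(x)=0,\qquad x\in S, \tag{1}$$

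where $S\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Conjugate gradient methods suit large instances of (1) because they store only a few vectors. Guan and Wang [1] combined the hyperplane projection technique of Solodov and Svaiter [4] with a modified PRP direction from [5]. Writing $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$, they take

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

$$\beta_k=\frac{F_k^Ty_{k-1}}{z_{k-1}}-\eta\,\frac{\|y_{k-1}\|^2}{z_{k-1}^2}\,F_k^Td_{k-1},\qquad z_{k-1}=\max\{t\|d_{k-1}\|,\|F_{k-1}\|^2\}, \tag{4}$$

where $t>0$ and $\eta>1/4$. Their main theorem states that $\liminf_{k\to\infty}\|F_k\|=0$ if (1) has a solution and $F$ is also Lipschitz continuous on $S$. Its proof passes through a sufficient descent inequality, several boundedness statements, a two-sided estimate $c\|F_k\|\le\|d_k\|\le\gamma\|F_k\|$, and a lower bound on the step length.

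Shorter arguments are known for related methods, and a unified analysis is given by Ou and Li [6]. The shortest proofs we know are those of Jin, Wang, and Deng [7, Lemma 4.2 and Theorem 4.1] and of Hamiss, Alshahrani, and Syed [8, Lemma 9 and Theorem 1]. They avoid Lipschitz continuity by passing to the limit in a rejected trial step, as in [4]. However, they treat the limiting direction as unknown. They therefore need bounded directions, a convergent subsequence of directions, and a uniform sufficient descent inequality. That inequality is used twice: to keep $\|d_k\|$ away from zero, and to show that the limiting direction is one of descent.

In this paper, we replace those steps by computing the limiting direction. The projection step forces $x_k-x_{k-1}\to0$, and both terms of $\beta_k$ contain $y_{k-1}$. Hence $d_k\to-F(\hat x)$ along any subsequence on which $x_k\to\hat x$. The line search then gives $F(\hat x)=0$. Descent is needed only to know that each line search terminates, and it plays no part in the convergence argument.

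The ingredients have earlier sources. The distance inequality and the limit in the rejected step come from [4]. The tendency of PRP directions to restart after a small step was observed by Powell [9] and underlies Property (∗) of Gilbert and Nocedal [10]. PRP methods without a descent requirement were studied by Zhou [11] for minimization and by Zhou and Wang [12] for monotone equations. Convergence of the whole sequence without Lipschitz continuity is also known for methods of this type [6, 7]. Our contribution is the shorter proof obtained by joining the restart property to the projection step, together with the analysis of the relaxation factor $2$.

Section 2 states the method and proves its convergence for relaxation factors in $(0,2)$. Section 3 treats the factor $2$, and Section 4 concludes.

## 2. The Modified PRP Method and Its Convergence

We state both methods of [1] at once. The choice $\theta=1$ gives Algorithm 1 of [1], and $\theta\in[1,2]$ gives its improved version. Below, $P_S$ is the Euclidean projection onto $S$, which is nonexpansive.

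**Algorithm 1.** Choose $x_0\in\mathbb R^n$ and constants $t,\xi,\sigma>0$, $\rho\in(0,1)$, $\eta>1/4$, and $\theta\in(0,2]$. For $k=0,1,\ldots$, do the following.

*Step 1.* Stop if $F_k=0$. Otherwise, compute $d_k$ from (3) and (4).

*Step 2.* Let $t_k$ be the largest $s\in\{\xi,\xi\rho,\xi\rho^2,\ldots\}$ such that

$$-F(x_k+sd_k)^Td_k\ge\sigma s\|d_k\|^2, \tag{5}$$

and put $u_k=x_k+t_kd_k$.

*Step 3.* Set

$$e_k=\frac{F(u_k)}{\|F(u_k)\|},\qquad h_k=e_k^T(x_k-u_k),\qquad x_{k+1}=P_S[x_k-\theta h_ke_k]. \tag{6}$$

In the notation of [1], $u_k=\bar x_{k+1}$ and $\theta h_ke_k=\alpha_kF(\bar x_{k+1})$. Our copy of [1] lacks the algorithm listings and garbles the formula for $\beta_k$. We have taken the steps from (19), (24), (33), and (48) there, and (4) is the formula used in the proofs of its Lemmas 1 and 3.

*Remark 1.* The steps can always be carried out, by the usual estimate of Hager–Zhang type [13]. For $k\ge1$ and $a=F_k^Td_{k-1}/z_{k-1}$,

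$$F_k^Td_k=-\|F_k\|^2+aF_k^Ty_{k-1}-\eta a^2\|y_{k-1}\|^2\le-\Bigl(1-\frac1{4\eta}\Bigr)\|F_k\|^2<0,$$

and also $F_0^Td_0<0$. By continuity, (5) holds for all small $s>0$. Since $d_k\neq0$, (5) gives $F(u_k)\ne0$.

From now on, we consider a run that does not stop, under the following assumption.

**Assumption 1.** The mapping $F$ is continuous and monotone on $\mathbb R^n$, and (1) has a solution.

Multiplying (5) at $s=t_k$ by $t_k$ gives

$$\sigma t_k^2\|d_k\|^2\le h_k\|F(u_k)\|. \tag{7}$$

In particular, $h_k\ge0$.

**Lemma 1.** *For $k\ge1$ and $r_k=\|y_{k-1}\|/t$, we have*

$$\|d_k+F_k\|\le(r_k+\eta r_k^2)\|F_k\|. \tag{8}$$

*Proof.* The left side is $|\beta_k|\,\|d_{k-1}\|$. Apply the Cauchy–Schwarz inequality to each term of (4), and use $\|d_{k-1}\|/z_{k-1}\le1/t$. ∎

**Lemma 2.** *Let Assumption 1 hold and let $\theta\in(0,2)$. Then $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$ of (1). Moreover, $h_k\to0$ and $x_{k+1}-x_k\to0$.*

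*Proof.* Since $P_S$ is nonexpansive and fixes $x^*$,

$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*-\theta h_ke_k\|^2\\&=\|x_k-x^*\|^2-\theta(2-\theta)h_k^2-2\theta h_k\,e_k^T(u_k-x^*).\end{aligned} \tag{9}$$

By (2) and $F(x^*)=0$, we have $e_k^T(u_k-x^*)\ge0$. Thus the distances are nonincreasing and $\sum_k h_k^2<\infty$. For $k\ge1$, the point $x_k$ lies in $S$, so $\|x_{k+1}-x_k\|\le\theta h_k\to0$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\theta\in(0,2)$. Then every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1). In particular, $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* By Lemma 2, the iterates are bounded, so some subsequence converges to a point $\hat x\in S$. Put $g=F(\hat x)$, and take limits along this subsequence. Lemma 2 gives $x_{k-1}\to\hat x$ as well. Hence $y_{k-1}\to0$, and (8) yields

$$d_k\to-g.$$

As $t_k\le\xi$, the points $u_k$ are bounded along the subsequence, and so are the values $F(u_k)$. Then (7) and $h_k\to0$ give $t_k\|d_k\|\to0$.

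Suppose that $g\ne0$. Then $t_k\to0$, so for large $k$ the trial step $t_k/\rho$ was rejected in (5):

$$-F\bigl(x_k+\rho^{-1}t_kd_k\bigr)^Td_k<\sigma\rho^{-1}t_k\|d_k\|^2.$$

In the limit, this reads $\|g\|^2\le0$, a contradiction.

Thus $\hat x$ solves (1). By Lemma 2, $\|x_k-\hat x\|$ is nonincreasing. It tends to zero along a subsequence, so the whole sequence converges to $\hat x$, and $F_k\to0$ by continuity. ∎

With $\theta=1$, this contains Theorem 1 of [1], with a stronger conclusion and without the Lipschitz assumption.

*Remark 2.* The proof uses nothing about the directions except (8). For example, one may take any $\eta\ge0$ and reset $d_k=-F_k$ whenever $F_k^Td_k\ge0$. The steps remain well defined and (8) remains true, so Theorem 1 holds with the same proof. No uniform descent constant is required.

## 3. The Improved Method at $\theta=2$

Theorem 2 of [1] asserts that $\liminf_{k\to\infty}\|F_k\|=0$ for every $\theta\in[1,2]$. Theorem 1 above proves this for $\theta\in[1,2)$. At $\theta=2$ the assertion is false, as the standard rotation example shows.

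**Theorem 2.** *Let $S=\mathbb R^2$ and $F(p,q)=(-q,p)$. Then $F$ is monotone and Lipschitz continuous, and $F(0)=0$. For $\theta=2$, any $x_0\ne0$, and any admissible values of the other parameters, Algorithm 1 gives $\|F_k\|=\|x_0\|$ for all $k$.*

*Proof.* The mapping is linear, with $F(x)^Tx=0$ and $\|F(x)\|=\|x\|$. This proves the first assertion. It also gives $e_k^Tu_k=0$, so $h_k=e_k^Tx_k$ and

$$x_{k+1}=(I-2e_ke_k^T)x_k.$$

This is a reflection, so $\|x_{k+1}\|=\|x_k\|$. By Remark 1 and induction, the run is infinite and $\|F_k\|=\|x_k\|=\|x_0\|$. ∎

Convergence is restored if $F$ is strictly monotone, meaning that (2) is strict for $x\ne y$. This covers Problems 1 and 2 of [1], which are solved there with $\theta=2$.

**Theorem 3.** *Let Assumption 1 hold, let $F$ be strictly monotone, and let $\theta=2$. Then every infinite sequence generated by Algorithm 1 converges to the solution $x^*$ of (1).*

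*Proof.* Inequality (9) still holds. It shows that $\|x_k-x^*\|$ is nonincreasing and that $h_k\,e_k^T(u_k-x^*)\to0$. Hence $\{F_k\}$ is bounded. By (8), so are $\{d_k\}$ and $\{u_k\}$.

Suppose that $h_k\ge\varepsilon>0$ along a subsequence, on which we may assume that $u_k\to\hat u$. Then $e_k^T(u_k-x^*)\to0$ there, so $F(\hat u)^T(\hat u-x^*)=0$. Strict monotonicity gives $\hat u=x^*$, and hence $F(u_k)\to0$ along the subsequence. On the other hand, $h_k\le t_k\|d_k\|$ by (6), so (7) gives $\sigma h_k\le\|F(u_k)\|$. This contradicts $h_k\ge\varepsilon$.

Therefore $h_k\to0$, and $\|x_{k+1}-x_k\|\le2h_k\to0$ for $k\ge1$. All conclusions of Lemma 2 hold, and the proof of Theorem 1 applies unchanged. ∎

## 4. Conclusions

For a continuous monotone mapping with a zero in $S$ and $\theta\in(0,2)$, the method of Guan and Wang converges because its direction approaches the negative residual. This fact replaces the descent and two-sided direction estimates in the convergence argument. At $\theta=2$, monotonicity and Lipschitz continuity do not suffice, whereas continuity and strict monotonicity do.
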